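# A short proof for the efficient active evaluation of ranking functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Active evaluation spends a labeling budget on the test queries that are most informative about the performance of a ranking function. Sawade et al. (2013) derived cost-optimal sampling distributions for Discounted Cumulative Gain and Expected Reciprocal Rank. Their central theorem states that these distributions, although defined by exponentially long sums, can be computed in polynomial time. We give a short proof of this theorem with all of its running-time bounds. One recursion settles three of the four cases. The fourth reduces to the same recursion, because relevance labels remain independent given the position at which the user stops reading. The argument also lowers the quadratic bound of the fourth case to a nearly linear one.

**Keywords** Information retrieval · Ranking · Active evaluation · Cascade model

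## 1 Introduction

This paper is concerned with selecting test queries for the evaluation of ranking functions under Discounted Cumulative Gain (DCG) (Järvelin and Kekäläinen 2002) and Expected Reciprocal Rank (ERR) (Chapelle et al. 2009). Relevance judgments are expensive, so it pays to favor queries that are informative and cheap to label, and to correct for this preference by importance weights.

Sawade et al. (2013) determined the asymptotically best sampling distribution, both for evaluating one ranking function and for comparing two. The probability it assigns to a query involves an expectation over all labelings of the retrieved items. Their Theorem 3, which we call the main theorem, shows that the work per query is nevertheless linear in the length of the result lists, except for comparisons under ERR, where the bound is the product of the two lengths. The published proof consists of four derivations (their Eqs. (26)–(46)), each of which expands a square into a sum over pairs of items. For ERR, the two members of a pair involve overlapping sets of labels. These sets have to be split into disjoint parts, and the resulting products regrouped so that they can be tabulated.

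Our proof never forms pairs of items. It rests on two observations. First, DCG, ERR, and the difference of two DCG values all obey a recursion $T_i=a_i+b_iT_{i+1}$ in which $T_{i+1}$ is independent of $(a_i,b_i)$. Their first two moments can be read off from it. Second, conditioning on the position at which the user stops in one ranking changes the distributions of the labels but keeps them independent. The mixed moment of two ERR values is therefore a weighted sum of ordinary ERR means. Consecutive terms of this sum differ in the distributions of only two labels, which also leads to a faster algorithm.

Section 2 fixes the setting. Section 3 rederives the optimal distribution by a classical argument and is included for completeness. Section 4 contains the whole proof of the main theorem, which uses nothing from Sect. 3 or the Appendix, and states the improved bound. Section 5 gives an example, Sect. 6 reviews related work, and Sect. 7 concludes.

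## 2 Problem setting

Let $\mathcal X$ be a space of queries, $\mathcal Z$ a finite set of items, and $\mathcal Y\subset[0,y_{\max}]$ a finite set of relevance labels. A ranking function $\mathbf r$ maps each query $x$ to a nonempty list $\mathbf r(x)$ of distinct items. A vector $\mathbf y\in\mathcal Y^{\mathcal Z}$ assigns a label $y_z$ to each item $z$. For $\mathbf r(x)=(z_1,\dots,z_k)$, the two performance measures are

$$L_{dcg}(\mathbf r(x),\mathbf y)=\sum_{i=1}^k\frac{2^{y_{z_i}}-1}{\log_2(i+1)},\tag{1}$$

$$L_{err}(\mathbf r(x),\mathbf y)=\sum_{i=1}^k\frac1i\,\ell(y_{z_i})\prod_{l<i}\bigl(1-\ell(y_{z_l})\bigr),\qquad \ell(y)=\frac{2^y-1}{2^{y_{\max}}}\in[0,1).\tag{2}$$

ERR describes a user who reads the list from the top and, on reaching item $z$, stops with probability $\ell(y_z)$.

For $L\in\{L_{dcg},L_{err}\}$, we treat two tasks together by writing

$$g(x,\mathbf y)=\begin{cases}L(\mathbf r(x),\mathbf y)&\text{(absolute estimation)},\\ L(\mathbf r_1(x),\mathbf y)-L(\mathbf r_2(x),\mathbf y)&\text{(comparative estimation)}.\end{cases}$$

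Queries and labels follow a distribution $p(x)\prod_z p(y_z|x,z)$, so labels are independent given the query. We discard queries with $p(x)=0$. The quantity of interest is the mean $G$ of $g$ under this distribution. When $n$ queries are drawn independently from a density $q>0$ and then labeled, $G$ is estimated by

$$\hat G_{n,q}=\frac{\sum_{j=1}^n w_j\,g(x_j,\mathbf y_j)}{\sum_{j=1}^n w_j},\qquad w_j=\frac{p(x_j)}{q(x_j)}.$$

Labeling $x$ costs $\lambda(x)\ge\epsilon>0$, and the expected total cost $n\int\lambda q\,dx$ may not exceed a budget $\Lambda$.

## 3 Asymptotically optimal sampling

The criterion for choosing $q$ and $n$ is $\sigma_q^2/n$, where $\sigma_q^2=\lim_{n\to\infty}n\operatorname{Var}[\hat G_{n,q}]$. In this optimization, $n$ is treated as a positive real number. Let $v(x)=\mathbb E[(g(x,\mathbf y)-G)^2|x]$. The following statement combines Theorems 1 and 2 of Sawade et al. (2013).

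**Proposition 1** (Optimal sampling) *Let $I=\int p\sqrt{\lambda v}\,dx$. Every pair $(q,n)$ within the budget satisfies $\sigma_q^2/n\ge I^2/\Lambda$. If $v>0$ and $I<\infty$, equality holds for*

$$q^*(x)\propto p(x)\sqrt{\frac{v(x)}{\lambda(x)}},\qquad n^*=\frac{\Lambda}{\int\lambda q^*\,dx}.\tag{3}$$

The two conditions say only that Eq. (3) is admissible, that is, $q^*>0$ and $n^*>0$. We need the standard variance formula, which is proved in the Appendix.

**Lemma 1** (Asymptotic variance) *For every density $q>0$, we have $\sigma_q^2=\int p^2v/q\,dx\in[0,\infty]$.*

*Proof of Proposition 1* The budget constraint, Lemma 1, and the Cauchy–Schwarz inequality give

$$\frac{\Lambda\sigma_q^2}{n}\ge\int\frac{p^2v}{q}\,dx\int\lambda q\,dx\ge I^2.$$

The constant $C=\int p\sqrt{v/\lambda}\,dx$ is finite, because $v$ is bounded and $\lambda\ge\epsilon$. For $(q^*,n^*)$, the first inequality is an equality and the two integrals are $CI$ and $I/C$. $\square$

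## 4 Empirical sampling distribution

In practice, $p(x)$ is replaced by the uniform distribution on a finite pool $D$ of queries, and $p(y_z|x,z)$ by a model $p(y_z|x,z;\theta)$. Equation (3) becomes

$$q^*(x)\propto\sqrt{\frac{\mathbb E[(g(x,\mathbf y)-G_\theta)^2|x;\theta]}{\lambda(x)}},\qquad G_\theta=\frac1{|D|}\sum_{x\in D}\mathbb E[g(x,\mathbf y)|x;\theta],\tag{4}$$

where expectations refer to $\prod_z p(y_z|x,z;\theta)$. For the two choices of $g$, these are Eqs. (16) and (17) of Sawade et al. (2013). Equation (4) presupposes that the weights do not all vanish.

As in their analysis, the following take unit time: an arithmetic operation or elementary function, an access to a model probability or a cost, and a lookup of the position of an item in a list.

**Theorem 1** (Polynomial-time computation; Sawade et al. 2013, Theorem 3) *For absolute estimation, the distribution in Eq. (4) is computable in time*

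$$\mathcal O\bigl(|\mathcal Y||D|\max_x|\mathbf r(x)|\bigr)\quad\text{for }L\in\{L_{dcg},L_{err}\}.$$

*For comparative estimation, it is computable in time*

$$\begin{aligned}&\mathcal O\bigl(|\mathcal Y||D|\max_x|\mathbf r_1(x)\cup\mathbf r_2(x)|\bigr)&&\text{for }L=L_{dcg},\\&\mathcal O\bigl(|\mathcal Y||D|\max_x(|\mathbf r_1(x)|\cdot|\mathbf r_2(x)|)\bigr)&&\text{for }L=L_{err}.\end{aligned}$$

The proof uses one lemma.

**Lemma 2** (Moment recursion) *Consider $k$ independent labels with given distributions on $\mathcal Y$, and let $a_i$ and $b_i$ be given real functions of the $i$th label. Then the first two moments of $T=\sum_{i=1}^k a_i\prod_{l<i}b_l$ are computable in time $\mathcal O(|\mathcal Y|k)$.*

*Proof* Set $T_{k+1}=0$ and $T_i=a_i+b_iT_{i+1}$, so that $T=T_1$. Since $T_{i+1}$ depends only on the labels after the $i$th, it is independent of $(a_i,b_i)$. Hence

$$\mathbb E[T_i]=\mathbb E[a_i]+\mathbb E[b_i]\,\mathbb E[T_{i+1}],\tag{5}$$

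$$\mathbb E[T_i^2]=\mathbb E[a_i^2]+2\,\mathbb E[a_ib_i]\,\mathbb E[T_{i+1}]+\mathbb E[b_i^2]\,\mathbb E[T_{i+1}^2].\tag{6}$$

Each coefficient is a sum of $|\mathcal Y|$ terms. Evaluate both equations for $i=k,\dots,1$. $\square$

*Proof of Theorem 1* Once $\mathbb E[g]$ and $\mathbb E[g^2]$ are known for every query, $\mathcal O(|D|)$ further operations yield $G_\theta$, the values $\mathbb E[g^2]-2G_\theta\mathbb E[g]+G_\theta^2$, and the normalized distribution. So we fix $x$, write $p_z(y)=p(y|x,z;\theta)$, and compute these two moments.

*Three direct cases.* Lemma 2 gives the claimed bounds with the following choices, where $y$ is the label of the $i$th item $z_i$.

| $g$ | items $z_1,\dots,z_k$ | $a_i$ | $b_i$ |
|---|---|---|---|
| DCG | $\mathbf r(x)$ | $(2^y-1)/\log_2(i+1)$ | $1$ |
| ERR | $\mathbf r(x)$ | $\ell(y)/i$ | $1-\ell(y)$ |
| DCG difference | $\mathbf r_1(x)\cup\mathbf r_2(x)$, in any order | $(2^y-1)(d_1(z_i)-d_2(z_i))$ | $1$ |

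Here $d_t(z)=1/\log_2(j+1)$ if $z$ has position $j$ in $\mathbf r_t(x)$, and $d_t(z)=0$ if $z$ is not in that list.

*The ERR difference.* Let $L_t=L_{err}(\mathbf r_t(x),\mathbf y)$ and $k_t=|\mathbf r_t(x)|$. Lemma 2 supplies $\mathbb E[L_t]$ and $\mathbb E[L_t^2]$ for $t=1,2$, so only $\mathbb E[L_1L_2]$ is missing. By Eq. (2),

$$L_1=\sum_{i=1}^{k_1}\frac1i\prod_{z\in\mathcal Z}f_{i,z}(y_z),\qquad f_{i,z}=\begin{cases}1-\ell&\text{if $z$ precedes position $i$ in }\mathbf r_1(x),\\ \ell&\text{if $z$ has position $i$ in }\mathbf r_1(x),\\ 1&\text{otherwise.}\end{cases}$$

We absorb each factor into the distribution of its own label. As $f_{i,z}\ge0$, we can write $f_{i,z}\,p_z=c_{i,z}\,p_{i,z}$, where $c_{i,z}=\mathbb E[f_{i,z}(y_z)]$ and $p_{i,z}$ is a distribution on $\mathcal Y$. (If $c_{i,z}=0$, take $p_{i,z}=p_z$; both sides vanish.) With $\pi_i=\prod_zc_{i,z}$, this gives

$$\mathbb E[L_1L_2]=\sum_{i=1}^{k_1}\frac1i\sum_{\mathbf y}L_2\prod_zf_{i,z}(y_z)\,p_z(y_z)=\sum_{i=1}^{k_1}\frac{\pi_i}{i}\,\mathbb E_i[L_2],\tag{7}$$

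where $\mathbb E_i$ denotes expectation for *independent* labels $y_z\sim p_{i,z}$.

For each $i$, form $p_{i,z}$ for the $k_2$ items of $\mathbf r_2(x)$ and obtain $\mathbb E_i[L_2]$ from Lemma 2. This takes time $\mathcal O(|\mathcal Y|k_2)$. Moreover, $\pi_i=e_i\prod_{l<i}(1-e_l)$, where $e_l$ is the mean of $\ell$ for the $l$th item of $\mathbf r_1(x)$. A running product therefore yields all $\pi_i$ in time $\mathcal O(|\mathcal Y|k_1)$. The total is $\mathcal O(|\mathcal Y|k_1k_2)$. $\square$

In terms of the user model, $\pi_i$ is the probability that a reader of the first list stops at position $i$, and $\prod_zp_{i,z}$ is the posterior distribution of the labels given this event. Algorithm 1 collects the steps.

---
**Algorithm 1** Computation of the sampling distribution

**input** One or two ranking functions, measure $L$, model $\theta$, pool $D$, costs $\lambda$.

1. For each $x\in D$, compute $\mathbb E[g]$ and $\mathbb E[g^2]$ by Eqs. (5) and (6). For an ERR difference, apply them to $L_1$ and $L_2$ separately and take the mixed moment from Eq. (7).
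2. Average $\mathbb E[g]$ over $D$ to obtain $G_\theta$.
3. Give $x$ the weight $\sqrt{(\mathbb E[g^2]-2G_\theta\mathbb E[g]+G_\theta^2)/\lambda(x)}$, and normalize.

**output** $q^*$.

---

From one term of Eq. (7) to the next, at most two of the distributions $p_{i,z}$ change. Updating $\mathbb E_i[L_2]$ instead of recomputing it improves the last bound of Theorem 1.

**Theorem 2** (Nearly linear comparison under ERR) *Let $\kappa(x)=|\mathbf r_1(x)\cap\mathbf r_2(x)|$. For comparative estimation with $L=L_{err}$, the distribution in Eq. (4) is computable in time*

$$\mathcal O\Bigl(\sum_{x\in D}\bigl(|\mathcal Y|\,|\mathbf r_1(x)\cup\mathbf r_2(x)|+\kappa(x)\log(\kappa(x)+1)\bigr)\Bigr).$$

The proof is in the Appendix. For two lists of length $k$, the work per query drops from $\mathcal O(|\mathcal Y|k^2)$ to $\mathcal O(|\mathcal Y|k+k\log k)$.

## 5 Worked example

Let $\mathcal Y=\{0,1\}$, so that $\ell(0)=0$ and $\ell(1)=\frac12$. Take two items with uniformly distributed labels, ranked as $\mathbf r_1(x)=(z,z')$ and $\mathbf r_2(x)=(z',z)$.

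A reader of the first list stops at position 1 with probability $\pi_1=\frac14$. Given this event, $z$ and $z'$ are relevant with probabilities $1$ and $\frac12$, and Eq. (5) gives $\mathbb E_1[L_2]=\frac7{16}$. The reader stops at position 2 with probability $\pi_2=\frac3{16}$. The probabilities of relevance are then $\frac13$ and $1$, and $\mathbb E_2[L_2]=\frac{13}{24}$. Equation (7) yields

$$\mathbb E[L_1L_2]=\frac14\cdot\frac7{16}+\frac3{32}\cdot\frac{13}{24}=\frac{41}{256}.$$

Enumeration gives the same result, since the four equally likely values of $(L_1,L_2)$ are $(0,0)$, $(\frac12,\frac14)$, $(\frac14,\frac12)$, and $(\frac58,\frac58)$.

## 6 Related work

The setting, Proposition 1, and the statement of Theorem 1 are due to Sawade et al. (2013), who build on active risk estimation (Sawade et al. 2010). The conference version of their paper (Sawade et al. 2012) proves the case of absolute estimation under ERR. We know of no earlier proof of all four cases besides theirs, and of no earlier subquadratic bound for the ERR comparison. Their proof also relies on independence and dynamic programming. In ours, Lemma 2 replaces their Eqs. (26)–(37), and Eq. (7) replaces the decomposition in their Eqs. (39)–(46).

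The individual tools are known. Sums of the form in Lemma 2 are finite perpetuities, and taking powers of the recursion is the standard way to find their moments (Vervaat 1979). That the posterior of item relevances factorizes given a user's clicks is familiar from Bayesian click models (Liu et al. 2009). Maintaining a composition of affine maps in a balanced tree, as in the proof of Theorem 2, is folklore. Our contribution is to apply these tools to the moments in Eq. (4), in particular through Eq. (7).

The Cauchy–Schwarz argument of Sect. 3 is the classical derivation of optimal allocation under unequal costs (Cochran 1977, Chap. 5). The same square-root rule appears in cost-aware stochastic optimization (Chen et al. 2023; Mohri et al. 2026).

Other work also considers ranking measures under unknown labels. Carterette and Jones (2007) treat DCG as a random variable and study its mean and variance. Schnabel et al. (2016) derive variance-optimal document sampling for linearly decomposable measures such as DCG. Tan and Clarke (2014) compare two rankings by the largest possible difference of a measure, including ERR, whereas Eq. (4) requires the moments of this difference.

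## 7 Conclusions

The optimal sampling distributions for DCG and ERR depend on the relevance model only through two moments per query. We have obtained these moments from one recursion, combined in the case of an ERR comparison with conditioning on the stopping position. This proves the main theorem of Sawade et al. (2013) with all of its bounds, for arbitrary overlap between the rankings and arbitrary distributions of the individual labels (Theorem 1). The same identity shows that comparisons under ERR need only nearly linear time (Theorem 2).

## Appendix

*Proof of Lemma 1* Let $h_j=g(x_j,\mathbf y_j)-G$. Since $\mathcal Z$ and $\mathcal Y$ are finite, $|h_j|\le B$ for a constant $B$. Define

$$W_n=\frac1n\sum_{j=1}^nw_j,\qquad Z_n=\frac1{\sqrt n}\sum_{j=1}^nw_jh_j,\qquad \eta_n=\hat G_{n,q}-G.$$

Then $\sqrt n\,\eta_n=Z_n/W_n$ and $|\eta_n|\le B$. We have $\mathbb E[w_1]=1$, $\mathbb E[w_1h_1]=0$, and $\mathbb E[w_1^2h_1^2]=V$, where $V=\int p^2v/q\,dx$. By the law of large numbers, $W_n\to1$ and $\eta_n\to0$ almost surely.

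Suppose first that $V<\infty$. By the central limit theorem and Slutsky's theorem, $Z_n$ and $\sqrt n\,\eta_n$ converge in distribution to $\mathcal N(0,V)$. We use the following fact (Billingsley 1999, Theorems 3.5 and 3.6): if nonnegative integrable variables converge in distribution to an integrable limit, then their means converge to its mean if and only if they are uniformly integrable. As $\mathbb E[Z_n^2]=V$, the variables $Z_n^2$ are uniformly integrable. Furthermore, for $t>0$,

$$n\eta_n^2\le4Z_n^2+nB^2\,\mathbb I[W_n<\tfrac12],\qquad \Pr(W_n<\tfrac12)\le\bigl(e^{t/2}\,\mathbb E[e^{-tw_1}]\bigr)^n,$$

the latter by Markov's inequality. The base of the power equals $1$ at $t=0$ and has right derivative $-\frac12$ there, so it is below $1$ for small $t>0$. The indicator term thus tends to zero in mean, and $n\eta_n^2$ is uniformly integrable. The first two moments of $\sqrt n\,\eta_n$ therefore converge to $0$ and $V$.

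Now let $V=\infty$, and suppose that $n\operatorname{Var}[\eta_n]$ is bounded along a subsequence, to which we restrict $n$. By bounded convergence, $m_n=\mathbb E[\eta_n]\to0$. The variables

$$S_n=\frac1{\sqrt n}\sum_{j=1}^nw_j(h_j-m_n)=W_n\sqrt n\,(\eta_n-m_n)$$

are tight, so some $t>0$ satisfies $|\mathbb E[e^{\mathrm itS_n}]|^2\ge\frac12$ for all these $n$. With $U_n=w_1(h_1-m_n)-w_2(h_2-m_n)$, independence turns this into $\mathbb E[\cos(tU_n/\sqrt n)]\ge2^{-1/n}$. Hence

$$\mathbb E\bigl[n\bigl(1-\cos(tU_n/\sqrt n)\bigr)\bigr]\le\ln2.$$

The integrand is nonnegative and tends to $\frac12t^2(w_1h_1-w_2h_2)^2$, whose mean is $t^2V=\infty$. This contradicts Fatou's lemma. $\square$

*Proof of Theorem 2* Fix $x$ and let $\kappa=\kappa(x)$. In the proof of Theorem 1, everything except the means $\mathbb E_i[L_2]$ takes time $\mathcal O(|\mathcal Y|(k_1+k_2))$. Let $a_j,b_j$ be the ERR coefficients of $\mathbf r_2(x)$. By Eq. (5),

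$$\mathbb E_i[L_2]=(\varphi_{i,1}\circ\dots\circ\varphi_{i,k_2})(0),\qquad\varphi_{i,j}(t)=\mathbb E_i[a_j]+\mathbb E_i[b_j]\,t.$$

The map $\varphi_{i,j}$ depends on $i$ only through $p_{i,z}$, where $z$ is the $j$th item of $\mathbf r_2(x)$. If $z$ is not in $\mathbf r_1(x)$, the map never changes. If $z$ has position $h$ in $\mathbf r_1(x)$, it can change only when $i$ advances to $h$ or to $h+1$. There are thus at most $2\kappa$ changes as $i$ runs from $1$ to $k_1$.

An affine map is stored as two numbers, and two such maps are composed in constant time. Compute the maps for $i=1$, and replace each maximal run of consecutive maps of unshared items by its composition. Place the at most $2\kappa+1$ remaining maps, in order, at the leaves of a balanced binary tree. At each inner node, store the composition of the maps at its two children. This takes time $\mathcal O(|\mathcal Y|k_2)$.

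Now let $i$ increase. Each change requires recomputing one leaf and its ancestors, in time $\mathcal O(|\mathcal Y|+\log(\kappa+1))$. After the changes for $i$, the map at the root, evaluated at $0$, is $\mathbb E_i[L_2]$. The total time for the query is $\mathcal O(|\mathcal Y|(k_1+k_2)+\kappa\log(\kappa+1))$. Since $k_1+k_2\le2|\mathbf r_1(x)\cup\mathbf r_2(x)|$, summing over $D$ completes the proof. $\square$
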